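# A short proof of the distance formulas for prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be an $r$-prox-regular subset of a real Hilbert space, with $r$ finite, and let $0<d_S(x)<r$. Adly, Nacry and Thibault proved that $d_S(x)$ is the largest distance from $x$ to a complement of an open ball which contains $S$ but not $x$, and that exactly one such complement is optimal under a normalization of the center. We derive this theorem from the definition of prox-regularity and a single identity for three points. The identity yields the existence of the nearest point and all the uniqueness assertions. It also gives their formula for the distance through a Legendre-Fenchel transform, including the case $r=+\infty$. No result from the theory of prox-regular sets is assumed.

**Mathematics Subject Classification** 49J52 · 49J53

## 1 Introduction

**Context and motivations of the paper** Prox-regular sets go back to the sets of positive reach of H. Federer ([8]). Their theory in Hilbert spaces was developed by, among others, F.H. Clarke, R.J. Stern and P.R. Wolenski ([6]) and R.A. Poliquin, R.T. Rockafellar and L. Thibault ([12]); see also the book [14]. For these sets, complements of balls take over the role of half-spaces. On this basis, S. Adly, F. Nacry and L. Thibault ([1]) found prox-regular versions of four facts about a closed convex set:

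- $(\pi_1)$ its support function determines it ([1, Theorem 4 and Corollary 1]);
- $(\pi_2)$ its support function gives the distance from an outside point ([1, Theorem 6]);
- $(\pi_3)$ this distance satisfies a minimax equality ([1, Proposition 5]);
- $(\pi_4)$ this distance is attained by a unique separating hyperplane ([1, Theorem 7]).

The version of $(\pi_4)$ is the culminating result of [1], and we call it the main theorem. Related later work includes the covering of the complement of a prox-regular set by closed balls of a common radius ([11]) and a counterpart of $(\pi_4)$ for farthest distances to strongly convex sets ([10]).

The only proof of the main theorem known to us is the original one. It uses the characterizations of prox-regularity, a separation theorem imported from [2], a lemma comparing sublevel sets, and the version of $(\pi_2)$. The uniqueness in the latter is obtained in turn by averaging two solutions and showing, through a chain of estimates, that the average stays on a sphere.

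**Contributions of the paper** We replace these steps by one observation. Put $d:=d_S(x)$. The normalization in [1] says that the center of the ball is at distance $r-d$ from $x$, so an optimal ball has radius $r$. The point $x$, a nearest point of $S$ and the center then form a triangle with sides $d$, $r-d$ and at least $r$. Such a triangle is flat, and this determines the center.

We express flatness through Stewart's classical identity. Applied to almost flat triangles, the same identity proves that the nearest point exists, a fact which [1] quotes from the literature. The versions of $(\pi_2)$ and $(\pi_4)$ then follow in a few lines each, independently of one another (Theorems 1 and 2). Those of $(\pi_1)$ and $(\pi_3)$ are short consequences.

The theorems are those of [1], and several ingredients are also known.

- Lemma 1, on arbitrary closed sets, is due to S.B. Stechkin ([13]) and M. Edelstein ([7]). We include a proof by the method of J.M. Borwein and D. Preiss ([5]).
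- The completion of the square in (3) goes back to E. Asplund ([3]). Formulas (3) and (4) appear in [1, Propositions 1 and 3].
- The existence and uniqueness of nearest points under the supporting ball condition (2) are classical; see [6, Theorem 4.1], [4] and [9, Proposition 2.17]. So is the idea of testing one nearest point against the ball attached to another (see, e.g., [9, Lemma 2.20]).

Our contribution is the reduction of both distance formulas to the flat triangle.

**Organization of the paper** Section 2 fixes the definitions. Section 3 translates the Legendre-Fenchel transform into balls and treats the triangle. Section 4 contains the distance formulas. The main theorem depends only on Lemma 1, formulas (2)–(4) and Proposition 1.

## 2 Notation and preliminaries

Let $X\neq\{0\}$ be a real Hilbert space. We write $B(z,\rho)$ for the open ball with center $z$ and radius $\rho$, and we agree that $1/r=0$ if $r=+\infty$.

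### 2.1 Distance function and nearest points

For a nonempty set $S\subset X$ and $r\in\,]0,+\infty]$, put

$$d_S(x):=d(x,S):=\inf_{y\in S}\|x-y\|,\qquad \mathrm{Proj}_S(x):=\{y\in S:\|x-y\|=d_S(x)\},$$

$$\mathrm{Tube}_r(S):=\{x\in X:0<d_S(x)<r\}.$$

If $\mathrm{Proj}_S(x)$ has exactly one element, we call it $\mathrm{proj}_S(x)$.

The next lemma does not involve prox-regularity, and it is needed only in infinite dimensions.

**Lemma 1** ([7,13]) *If $S\subset X$ is nonempty and closed, the points having a nearest point in $S$ are dense in $X$.*

*Proof* Fix $x\in X$ and $\varepsilon>0$. Put $t_n:=\varepsilon2^{-n}$ and $f_1:=\|\cdot-x\|^2$. For $n\ge1$, choose $y_n\in S$ and define $f_{n+1}$ so that

$$f_n(y_n)\le\inf_S f_n+8^{-n},\qquad f_{n+1}:=f_n+t_n\|\cdot-y_n\|^2. \tag{1}$$

Since $f_{n+1}(y_n)=f_n(y_n)$, we have $f_{n+1}(y_{n+1})\le f_n(y_n)+8^{-n-1}$. Hence $\|y_n-x\|^2\le f_n(y_n)\le d_S(x)^2+1$ and

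$$t_n\|y_{n+1}-y_n\|^2=f_{n+1}(y_{n+1})-f_n(y_{n+1})\le2\cdot8^{-n}.$$

So $(y_n)$ converges to some $p\in S$. The functions $f_n$ increase to

$$f=(1+\varepsilon)\|\cdot-z\|^2+\text{const},\qquad\text{where } z:=x+\frac1{1+\varepsilon}\sum_{n\ge1}t_n(y_n-x).$$

For $y\in S$ and $k\le n$, (1) gives $f_k(y_n)\le f_n(y_n)\le f(y)+8^{-n}$. Letting $n\to\infty$ and then $k\to\infty$ yields $f(p)\le f(y)$. Thus $p\in\mathrm{Proj}_S(z)$, and $\|z-x\|\le\varepsilon\,(d_S(x)^2+1)^{1/2}$. □

### 2.2 Proximal normals and prox-regularity

A vector $v$ is a *proximal normal* to $S$ at $p\in S$ if $p\in\mathrm{Proj}_S(p+tv)$ for some $t>0$. We use the same definition of prox-regularity as [1].

**Definition 1** Let $r\in\,]0,+\infty]$. A nonempty closed set $S\subset X$ is *$r$-prox-regular* if $p\in\mathrm{Proj}_S(p+tv)$ for each $p\in S$, each proximal normal $v$ at $p$ with $\|v\|\le1$, and each real $t\in\,]0,r]$.

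If $x\notin S$ and $p\in\mathrm{Proj}_S(x)$, then $(x-p)/d_S(x)$ is a unit proximal normal at $p$. For an $r$-prox-regular set, the definition therefore gives

$$d_S\Big(p+t\,\frac{x-p}{d_S(x)}\Big)=t\qquad\text{for every real } t\in\,]0,r]. \tag{2}$$

Prox-regularity will be used only through (2).

## 3 Legendre-Fenchel transform and balls

For a nonempty set $S\subset X$, $y^\star\in X$, $\alpha\in\mathbb R$ and $r\in\,]0,+\infty]$, put as in [1]

$$q_{y^\star,r}(y):=\langle y^\star,y\rangle-\frac{\|y\|^2}{2r},\qquad \varphi_{S,r}(y^\star):=\sup_{y\in S}q_{y^\star,r}(y),\qquad Q_{y^\star,r,\alpha}:=\{q_{y^\star,r}\le\alpha\}.$$

Thus $\varphi_{S,r}$ is the Legendre-Fenchel transform of the function equal to $\|\cdot\|^2/(2r)$ on $S$ and to $+\infty$ elsewhere. When $d_S(x)>0$ and $p=\mathrm{proj}_S(x)$ exists, put also

$$\Gamma_{S,r}(x):=\frac pr+\frac{x-p}{d_S(x)}.$$

Let $r$ be finite and $z:=ry^\star$. Completing the square gives

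$$2r\,q_{y^\star,r}(y)=\|z\|^2-\|y-z\|^2,\qquad 2r\,\varphi_{S,r}(y^\star)=\|z\|^2-d_S(z)^2. \tag{3}$$

So $Q_{y^\star,r,\alpha}=X$ if $\|z\|^2\le2r\alpha$. Otherwise, with $\rho:=(\|z\|^2-2r\alpha)^{1/2}$,

$$Q_{y^\star,r,\alpha}=X\setminus B(z,\rho),\qquad d(x,Q_{y^\star,r,\alpha})=\rho-\|x-z\|\quad\text{for } x\in B(z,\rho). \tag{4}$$

In the last equality, "$\ge$" is the triangle inequality, and the value is attained at the end of a radius through $x$.

We come to the triangle. For reals $0<d<r$ and $x,y,z\in X$, Stewart's identity reads

$$\|(r-d)y+dz-rx\|^2=r(r-d)\|y-x\|^2+rd\,\|z-x\|^2-d(r-d)\|y-z\|^2. \tag{5}$$

To check it, translate so that $x=0$ and expand. The right-hand side vanishes when the three distances are $d$, $r-d$ and $r$, and it decreases as $\|y-z\|$ grows. Hence

$$\|y-x\|=d,\quad\|z-x\|=r-d,\quad\|y-z\|\ge r\quad\Longrightarrow\quad(r-d)y+dz=rx. \tag{6}$$

**Proposition 1** *Let $S$ be $r$-prox-regular with $r\in\,]0,+\infty[$, let $x\in\mathrm{Tube}_r(S)$ and $d:=d_S(x)$. Then $x$ has exactly one nearest point $p$ in $S$, and exactly one point $c\in X$ satisfies*

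$$\|c-x\|=r-d\quad\text{and}\quad d_S(c)\ge r. \tag{7}$$

*Moreover, $c=r\Gamma_{S,r}(x)$ and $d_S(c)=r$.*

*Proof* **Existence.** By Lemma 1, there are points $x_n\to x$ in the open set $\mathrm{Tube}_r(S)$ having nearest points $p_n\in S$. Put $c_n:=p_n+r(x_n-p_n)/d_S(x_n)$, so that $\|c_n-x_n\|=r-d_S(x_n)$. Then

$$\|p_m-x\|\to d,\qquad\|c_n-x\|\to r-d,\qquad\|p_m-c_n\|\ge r\quad\text{for all } m,n,$$

the last inequality coming from (2). By (5),

$$w_{m,n}:=(r-d)p_m+dc_n-rx\to0\qquad\text{as } m,n\to\infty.$$

Since $(r-d)(p_m-p_n)=w_{m,n}-w_{n,n}$, the sequence $(p_n)$ is Cauchy. Its limit $p$ belongs to $\mathrm{Proj}_S(x)$. The point $c:=p+r(x-p)/d$ satisfies $\|c-x\|=r-d$, and $d_S(c)=r$ by (2).

**Uniqueness.** By (6), we have $(r-d)p'+dc'=rx$ for every $p'\in\mathrm{Proj}_S(x)$ and every solution $c'$ of (7). Taking $c'=c$ gives $p'=p$, and taking $p'=p$ gives $c'=c$. □

An $\infty$-prox-regular set is $s$-prox-regular for every real $s>0$. Hence $\mathrm{proj}_S$ and $\Gamma_{S,r}$ are well defined on $\mathrm{Tube}_r(S)$ for $r=+\infty$ as well.

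## 4 Distance function from a prox-regular set

We begin with the analytic formula. For $r=+\infty$, the function $\varphi_{S,r}$ is the support function of $S$ and the statement is $(\pi_2)$.

**Theorem 1** ([1, Theorem 6]) *Let $S$ be $r$-prox-regular with $r\in\,]0,+\infty]$, let $x\in\mathrm{Tube}_r(S)$ and $d:=d_S(x)$. On the sphere $\mathcal L:=\{y^\star\in X:\|y^\star-x/r\|=1-d/r\}$, the equation*

$$q_{y^\star,r}(x)-\varphi_{S,r}(y^\star)=d\Big(1-\frac d{2r}\Big) \tag{8}$$

*has exactly one solution, namely $x^\star:=\Gamma_{S,r}(x)$. In particular, $\varphi_{S,r}(x^\star)<q_{x^\star,r}(x)$.*

*Proof* Let $r$ be finite and $z:=ry^\star$. The condition $y^\star\in\mathcal L$ means $\|z-x\|=r-d$. By (3), equation (8) multiplied by $2r$ then reads

$$d_S(z)^2-(r-d)^2=r^2-(r-d)^2,$$

that is, $d_S(z)=r$. Proposition 1 gives the result.

Let $r=+\infty$ and $p:=\mathrm{proj}_S(x)$, so that $x^\star=(x-p)/d$. For $y\in S$ and $t>0$, (2) gives $\|y-p-tx^\star\|\ge t$, that is, $\langle x^\star,y-p\rangle\le\|y-p\|^2/(2t)$. Letting $t\to\infty$, we get $\varphi_{S,\infty}(x^\star)=\langle x^\star,p\rangle$, so $x^\star$ solves (8). Conversely, if a unit vector $y^\star$ solves (8), then $d\le\langle y^\star,x-p\rangle=d\langle y^\star,x^\star\rangle$, which forces $y^\star=x^\star$. □

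The version of the minimax equality $(\pi_3)$ follows.

**Proposition 2** ([1, Proposition 5]) *Under the assumptions of Theorem 1,*

$$d\Big(1-\frac d{2r}\Big)=\max_{y^\star\in\mathcal L}\inf_{y\in S}\big(q_{y^\star,r}(x)-q_{y^\star,r}(y)\big)=\inf_{y\in S}\max_{y^\star\in\mathcal L}\big(q_{y^\star,r}(x)-q_{y^\star,r}(y)\big).$$

*Proof* We have $q_{y^\star,r}(x)-q_{y^\star,r}(y)=\langle y^\star-x/r,x-y\rangle+\|x-y\|^2/(2r)$. Its maximum over $\mathcal L$ is $h(\|x-y\|)$, where $h(t):=(1-d/r)t+t^2/(2r)$ is continuous and increasing on $[0,+\infty[$. So the inf-max equals $h(d)=d(1-d/(2r))$. The sup-inf cannot exceed the inf-max, and by Theorem 1 it attains this value at $x^\star$. □

We now prove the main theorem, in which complements of balls replace the hyperplanes of $(\pi_4)$. The proof uses neither of the two preceding results.

**Theorem 2** ([1, Theorem 7]) *Let $S$ be $r$-prox-regular with $r\in\,]0,+\infty[$ and let $x\in\mathrm{Tube}_r(S)$. Put $x^\star:=\Gamma_{S,r}(x)$ and $\beta:=\varphi_{S,r}(x^\star)$. Call a pair $(y^\star,\alpha)\in X\times\mathbb R$ separating if $S\subset Q_{y^\star,r,\alpha}$ and $x\notin Q_{y^\star,r,\alpha}$.*

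(a) *One has*

$$d_S(x)=\max\{d(x,Q_{y^\star,r,\alpha}):(y^\star,\alpha)\text{ separating}\},$$

*and $(x^\star,\beta)$ attains the maximum.*

(b) *One has $\mathrm{proj}_S(x)=\mathrm{proj}_{Q_{x^\star,r,\beta}}(x)$.*

(c) *If a separating pair $(y^\star,\alpha)$ attains the maximum and $\|y^\star-x/r\|=1-d_S(x)/r$, then $(y^\star,\alpha)=(x^\star,\beta)$.*

*Proof* Let $d$, $p$ and $c=rx^\star$ be as in Proposition 1. Since $d_S(c)=r$, (3) and (4) give

$$2r\beta=\|c\|^2-r^2\qquad\text{and}\qquad Q:=Q_{x^\star,r,\beta}=X\setminus B(c,r).$$

(a) Every set containing $S$ is at distance at most $d$ from $x$. By (7), the set $Q$ contains $S$ but not $x$. By (4), $d(x,Q)=r-(r-d)=d$.

(b) We have $p\in Q$ and $\|x-p\|=d(x,Q)$. Any $y\in\mathrm{Proj}_Q(x)$ satisfies $\|y-x\|=d$ and $\|y-c\|\ge r$, so $y=p$ by (6).

(c) Write $Q_{y^\star,r,\alpha}=X\setminus B(z,\rho)$ as in (4). The assumptions say that

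$$\|z-x\|=r-d,\qquad\rho-\|z-x\|=d,\qquad d_S(z)\ge\rho.$$

Hence $\rho=r$ and $z$ solves (7), so $z=c$. Thus $y^\star=x^\star$ and $2r\alpha=\|c\|^2-r^2=2r\beta$. □

**Remark 1** The normalization in (c) cannot be dropped. By (2) and (4), the complement of $B(p+\rho(x-p)/d,\rho)$ attains the maximum for every $\rho\in[d,r]$.

We finish with the version of $(\pi_1)$ and the covering formula of [1]. For finite $r$, put $\Lambda_r(S):=r\Gamma_{S,r}(\mathrm{Tube}_r(S))$. By Proposition 1, $\Lambda_r(S)\subset\{d_S=r\}$.

**Corollary 1** ([1, Theorem 4]) *Let $S$ be $r$-prox-regular with $r\in\,]0,+\infty]$, and let $A\subset X$ be nonempty. Assume one of the following:*

(a) *$\varphi_{A,r}\le\varphi_{S,r}$ on $\Gamma_{S,r}(\mathrm{Tube}_r(S))$;*

(b) *$r<+\infty$ and $\varphi_{A,1}\le\varphi_{S,1}$ on $\Lambda_r(S)$;*

(c) *$r<+\infty$ and $\varphi_{A,1}\le\varphi_{S,1}$ on $\{d_S=r\}$.*

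*Then $A\subset S\cup\{d_S\ge r\}$. If $A$ is also connected, then $A\subset S$ when $A$ meets $S$, and $A\subset\{d_S\ge r\}$ otherwise.*

*Proof* Clearly (c) implies (b). By (3), $\varphi_{E,1}(ry^\star)=r\varphi_{E,r}(y^\star)$ for every nonempty set $E$, so (b) implies (a). If $x\in A\cap\mathrm{Tube}_r(S)$, Theorem 1 gives $\varphi_{S,r}(x^\star)<q_{x^\star,r}(x)\le\varphi_{A,r}(x^\star)$, contrary to (a). The last assertion holds because $S$ and $\{d_S\ge r\}$ are closed and disjoint. □

Applying this in both directions to two connected $r$-prox-regular sets which meet gives [1, Corollary 1].

**Remark 2** It is also noted in [1, Theorem 4] that an $r$-prox-regular set $S$ of diameter less than $2r$ is connected. To see this, we may take $r$ finite. The existence step of Proposition 1 now applies to every sequence $x_n\to x$ in the tube, so $\mathrm{proj}_S$ is continuous there. It is continuous at each $a\in S$ because $\|\mathrm{proj}_S(y)-a\|\le2\|y-a\|$. A segment joining two points of $S$ lies in $\{d_S<r\}$, so it projects onto a path in $S$ joining them.

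**Corollary 2** ([1, Theorem 5]) *If $S$ is $r$-prox-regular with $r\in\,]0,+\infty[$, then*

$$\mathrm{Tube}_{2r}(S)=\bigcup_{c\in\Lambda_r(S)}B(c,r).$$

*Proof* If $d_S(c)=r$, then $0<d_S<2r$ on $B(c,r)$. Conversely, let $w\in\mathrm{Tube}_{2r}(S)$. Choose $y\in S$ and a real $t$ with $\|w-y\|/2<t<\min\{r,d_S(w)\}$. By continuity, some $x\in[y,w]$ has $d_S(x)=t$, and then $\|w-x\|\le\|w-y\|-t<t$. With $c:=r\Gamma_{S,r}(x)$, (7) gives $\|w-c\|<t+(r-t)=r$. □
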